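# How Many Principal Components of a Wiener-Type Process Can Be Estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $I\to\infty$ independent curves of a centred Gaussian process, each at $N\ge2$ points with Gaussian noise. The covariance is of Wiener type: it is Hölder smooth of order $s$ on either side of the diagonal, it dominates a multiple of a Wiener covariance, and it has the usual eigenvalue gaps. For $s>3$ and uniformly distributed measurement points, the first $K$ eigenfunctions can be estimated consistently over this class if and only if
$$K=o\Big(\min\big\{(IN^2)^{\frac{s-1}{2s+1}},\ I^{1/2}N^{1/4}\big\}\Big).$$
On a regular grid with $N\to\infty$, the minimum also contains $N^{s-1}$. For $2\le s\le3$, no method gets beyond $\min\{(IN^2)^{1/6},I^{1/2}\}$, so the answer jumps at $s=3$. Above this threshold, the number of estimable components can exceed both $\sqrt I$ and the number of grid points. We also find the minimax rate of each component of sufficiently high index, and we extend the estimator to separable spatial fields.

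## 1 Introduction

Repeated measurements of a patient and scans of a surface are commonly summarized by functional principal components. The expansion has infinitely many terms, but the data consist of $I$ curves, each seen with error at $N$ points. How far into the expansion can such data reach?

Winzenborg [2011] extends the estimators of Yao et al. [2005] to spatial data and proves convergence rates for each fixed component. In that work's simulations of the Wiener process, the accuracy falls as the index $k$ grows. For the spatial Wiener process, multi-dimensional eigenspaces add a further obstacle.

Other results point in the same direction. For fixed $k$, Hall et al. [2006] obtain optimal rates from sparse data. For complete curves with polynomially decaying eigenvalues, the $k$th eigenfunction has error of order $k/\sqrt I$ (Hall and Horowitz [2007]). This cannot be improved if all rotations of the eigenbasis are admitted (Wahl [2022]). Zhou et al. [2022] treat growing $k$ for discrete noisy data. For eigenvalues of order $k^{-a}$, their guarantees require $k=o(I^{1/(2a+2)})$, which is $o(I^{1/6})$ for the Wiener spectrum. They pose lower bounds as an open problem. Yan and Yao [2026] and Bourarach et al. [2026] develop minimax theory over other smoothness classes.

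The standard examples, such as the Wiener and Ornstein–Uhlenbeck processes, have more structure than these bounds use. Their covariances are smooth except for a kink on the diagonal. Such kernels have been estimated by Mohammadi and Panaretos [2024] and Berger and Holzmann [2024]. Holzmann and Wilk [2026] transfer the resulting rates to principal components.

Our topic is the number of estimable components in a nonparametric class of this kind. We determine its exact order when the smoothness $s$ off the diagonal exceeds three. With two random points per curve it is $I^{(s-1)/(2s+1)}$, which lies between $I^{2/7}$ and $I^{1/2}$. For $s\le3$ it is at most $I^{1/6}$. From complete curves, all components can be estimated simultaneously if $s>3$, and not if $s\le3$. To our knowledge these thresholds are new.

The reason is that for $s>3$ all high components are determined, up to a vanishing error, by a single increasing function. This function can be read off the kink, and it can be estimated more accurately than the kink itself.

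Several ingredients have precedents:

- The approximation of the eigenfunctions is of the classical Liouville–Green type. Ritter et al. [1995] and Nazarov and Nikitin [2004] give related spectral results for covariances.
- Our perturbation step is a relative bound in the spirit of Jirak and Wahl [2023].
- The rate $N^{-1/4}$ is known from volatility estimation under noise (Gloter and Jacod [2001], Reiß [2011]).
- Mohammadi et al. [2024] estimate diffusion coefficients from sparse paths through covariance derivatives.

Section 2 presents the theory, the estimators and the main results. Section 3 turns to spatial data. Section 4 contains the consistency proofs and the lower bounds, and Section 5 gives a summary.

## 2 Principal Components of Wiener-Type Processes

We write $\|\cdot\|$ for the $L^2$ norm. Since eigenfunctions have no fixed sign, we measure errors by
$$\operatorname{dist}(f,g)=\min(\|f-g\|,\|f+g\|).$$
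The symbols $\lesssim$, $\asymp$, $O$ and the constants $c,C$ depend only on the class parameters $s,L$, the noise level $\sigma$ and, in the spatial case, the dimension. For kernels and operators, $A\preceq B$ means that $B-A$ is positive semi-definite.

### 2.1 Theory

Let $X$ be a centred Gaussian process on $[0,1]$ with covariance $G$, eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and orthonormal eigenfunctions $\rho_k$. We fix one of two reference kernels:
$$G_0(t,u)=\min(t,u)\quad\text{(pinned case)},\qquad G_0(t,u)=1+\min(t,u)\quad\text{(free case)}.$$
Put $\triangle=\{0\le t\le u\le1\}$ and $r=\lceil s\rceil-1$.

**Definition 1 (Wiener-type covariance).** For $s\ge2$ and $L\ge1$, the class $\mathcal G(s,L)$ consists of the covariances $G$ with the following properties.

(a) On $\triangle$, the derivatives of $G$ up to order $r$ are bounded by $L$, and those of order $r$ are $(s-r)$-Hölder with constant $L$. In the pinned case, $G(0,\cdot)=0$.

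(b) $G\succeq G_0/L$.

(c) $\lambda_k-\lambda_{k+1}\ge k^{-3}/L$ for all $k$.

For suitable $L$, conditions (a) and (b) hold for nondegenerate linear Gaussian diffusions with smooth coefficients. They continue to hold when an independent process with smooth covariance is added, provided it vanishes at $0$ in the pinned case. Condition (c) is the customary gap condition.

From now on let $s>3$, unless stated otherwise, and put
$$\beta=\min(s-3,1).$$
Taking derivatives on $\triangle$, define the *local variance* $v$ and the function $g_0$ by
$$v(t)=(\partial_1-\partial_2)G(t,t),\qquad g_0(u)=\partial_2G(0,u).$$
Let $H$ be the symmetric extension of $\partial_1\partial_2G$ from $\triangle$ to the square. Then
$$G(t,u)=G(0,0)+\int_0^tg_0+\int_0^ug_0+\int_0^{\min(t,u)}v+\int_0^t\!\!\int_0^uH .$$
With $\mathcal J(x,f)(t)=x+\int_0^tf$, this reads
$$G=\mathcal JA\mathcal J^*,\qquad A=\begin{pmatrix}G(0,0)&\langle g_0,\cdot\rangle\\ g_0&v+H\end{pmatrix}\quad\text{on }\mathbb R\oplus L^2. \tag{2.1}$$
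Here $v$ acts by multiplication and $H$ as an integral operator. In the pinned case the first coordinate is omitted throughout.

The kernel $G_0$ corresponds to $A=\mathrm{Id}$. As $\mathcal J^*$ has dense range, (b) is equivalent to $A\succeq\mathrm{Id}/L$. Since $H$ is compact and $A$ is bounded, we obtain
$$1/L\le v\le2L,\qquad G\preceq CG_0. \tag{2.2}$$

Define the total length and the *phase* by
$$S=\int_0^1\sqrt v,\qquad \Phi(t)=\frac1S\int_0^t\sqrt v .$$
In the pinned case put $\vartheta_k=(k-\frac12)\pi$ and $e_k(x)=\sqrt2\sin\vartheta_kx$. In the free case put $\vartheta_k=(k-1)\pi$, $e_1=1$ and $e_k(x)=\sqrt2\cos\vartheta_kx$ for $k\ge2$. Set
$$w_k=\sqrt{\Phi'}\,(e_k\circ\Phi),\qquad \omega_k=\vartheta_k/S .$$
By substitution, the $w_k$ form an orthonormal basis of $L^2$.

**Theorem 1 (Shape of the principal components).** *Let $s>3$ and let $G$ satisfy (a) and (b). Then, for all $k$,*
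$$\operatorname{dist}(\rho_k,w_k)\lesssim k^{-\beta},\qquad|\lambda_k^{-1}-\omega_k^2|\lesssim k^{1-\beta}.$$

In particular, gaps of order $k^{-3}$ are automatic for large $k$.

*Proof.* Write $Df=(f(0),f')$. By (2.1), the pairs $(\lambda_k^{-1},\rho_k)$ are the eigenpairs of the closed form
$$Q(f,g)=\langle A^{-1}Df,Dg\rangle .$$
Its domain is the Sobolev space $H^1$, with the constraint $f(0)=0$ in the pinned case. The map $f\mapsto\sqrt{\Phi'}(f\circ\Phi)$ is an isomorphism of this domain. Hence the domain consists of the series $\sum x_lw_l$ with $\sum l^2x_l^2<\infty$, and finite sums are dense in it.

*Part A: The matrix of $Q$.* We show that
$$Q(w_k,w_l)=\omega_k^2\mathbf 1_{k=l}+V_{kl},\qquad|V_{kl}|\le C_1z_kz_l,\quad z_k=k^{(1-\beta)/2}. \tag{2.16}$$
Let $A_0=\operatorname{diag}(1,v)$ and $B=A-A_0$. Put
$$F_k=A_0^{-1}Dw_k=(w_k(0),f_k),\qquad f_k=w_k'/v .$$
Two applications of the resolvent identity give
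$$Q(w_k,w_l)=\langle A_0^{-1}Dw_k,Dw_l\rangle-\langle BF_k,F_l\rangle+\langle A^{-1}BF_k,BF_l\rangle .$$

Write $a=\sqrt{\Phi'}$, which has two bounded derivatives. Since $\Phi'^2/v=S^{-2}$,
$$\int\frac{w_k'w_l'}v=\frac1{S^2}\int e_k'e_l'+\int\frac{aa'}v\big((e_ke_l)\circ\Phi\big)'+\int\frac{a'^2}v(e_ke_l)\circ\Phi .$$
The first integral contributes $\omega_k^2\mathbf 1_{k=l}$. The second is $O(1)$ after integration by parts, and the third is $O(1)$. Also $w_k(0)w_l(0)=O(1)$.

For fixed $t$, the function $H(t,\cdot)/v$ is continuous, and its derivative is bounded and $\beta$-Hölder on $[0,t]$ and on $[t,1]$. The integral of such a derivative against $w_k$ is $O(k^{-\beta})$: substitute $x=\Phi(u)$ and shift by half a period of $e_k$. Integration by parts therefore gives, uniformly in $t$,
$$(Hf_k)(t)=\frac{w_k(1)}{v(1)}H(t,1)-\frac{w_k(0)}{v(0)}H(t,0)+O(k^{-\beta}). \tag{2.17}$$
In particular $Hf_k=O(1)$. Another integration by parts gives $\langle g_0,f_k\rangle=O(1)$. Thus $\|BF_k\|\lesssim1$, and
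$$\langle BF_k,F_l\rangle=\langle Hf_k,f_l\rangle+O(1).$$
Let $l\le k$. We insert (2.17) and use $|f_l|\lesssim l$ together with $\langle H(\cdot,u),f_l\rangle=(Hf_l)(u)=O(1)$. This yields
$$|\langle Hf_k,f_l\rangle|\lesssim1+lk^{-\beta}\lesssim z_kz_l,$$
which proves (2.16).

*Part B: Perturbation.* For bounded $k$ the claims follow from (b), so let $k$ be large. Put $d_k=k$, and for $l\ne k$ put $d_l=|\omega_l^2-\omega_k^2|\asymp|l^2-k^2|$. Since $\beta>0$,
$$\eta:=C_1\sum_l\frac{z_l^2}{d_l}\lesssim k^{-\beta}\log k,\qquad\sum_{l\ne k}\frac{z_l^2}{d_l^2}\lesssim k^{-1-\beta}.$$
By the Cauchy–Schwarz inequality, $|\sum V_{jl}x_jx_l|\le\eta\sum d_lx_l^2$. So $Q$ lies between the two diagonal forms with entries $\omega_l^2\pm\eta d_l$. For small $\eta$, their $k$th smallest entries are $\omega_k^2\pm\eta k$. The min–max principle gives $|\lambda_k^{-1}-\omega_k^2|\le\eta k$, and hence
$$|\omega_l^2-\lambda_k^{-1}|\ge d_l/2\qquad(l\neq k).$$

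Write $\rho_k=\sum x_lw_l$ and $Z=\sum z_l|x_l|$, which is finite. The eigenequation gives
$$|\omega_l^2-\lambda_k^{-1}|\,|x_l|\le C_1z_lZ\qquad\text{for all }l. \tag{2.18}$$
Using this for $l\ne k$, we get $Z\le z_k+2\eta Z$, so $Z\le2z_k$. Consequently
$$\sum_{l\ne k}x_l^2\lesssim z_k^2k^{-1-\beta}=k^{-2\beta}.$$
This is the first claim. It implies $|x_k|\ge1/2$, and (2.18) with $l=k$ gives the second. ∎

### 2.2 Estimation

Let $X^1,\dots,X^I$ be independent copies of $X$. We observe the points $t_n^i$ and the values
$$Y_n^i=X^i(t_n^i)+\epsilon_n^i,\qquad i\le I,\quad n\le N,$$
where $N\ge2$ and the errors are independent $\mathcal N(0,\sigma^2)$ with fixed $\sigma>0$. In the *random design*, the $t_n^i$ are independent and uniform on $[0,1]$. In the *grid design*, $t_n^i=n/N$. Curves, points and errors are mutually independent.

All results are expressed through
$$\delta=(IN^2)^{-\frac{s-1}{2s+1}}+I^{-1/2}N^{-1/4}+\begin{cases}0&\text{random design},\\N^{-(s-1)}&\text{grid design}.\end{cases} \tag{2.19}$$
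Note that $\delta\le3$.

#### 2.2.1 Estimation of the local variance

To keep squared errors out of the estimator, we split each curve into its odd ($j=1$) and even ($j=2$) measurements. Define signed measures $\nu_j^i$ by letting $\nu_j^i(f)$ be the average of $f(t_n^i)Y_n^i$ over the $n$ of the respective parity.

Let $\pi_1=\pi_2$ be Lebesgue measure in the random design. In the grid design, let $\pi_1$ and $\pi_2$ be the uniform distributions on the odd and the even grid points.

Put
$$h_0=\min\{N^{-1/2},(IN^2)^{-1/(2s+1)}\}.$$
In the random design, let $h$ be the smallest power of two with $h\ge h_0$. In the grid design we also require $h\ge q/N$, with $q=q(s)$ from Lemma 7.

Divide $(0,1]$ into half-open cells of length $h$. For $t$ in a cell $B$, Lemma 7 provides a kernel $\kappa_t$ on $B\times B$ that extracts the kink at $t$. Set
$$\tilde v(t)=\frac1I\sum_{i=1}^I\iint\kappa_t\,d\nu_1^i\,d\nu_2^i .$$
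Let $\bar h$ be the smallest power of two with $\bar h\ge\max(h,\delta/3)$. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree at most $r$ on cells of length $\bar h$. The estimator $\hat v$ is $\Pi\tilde v$, truncated to the interval $[1/(2L),4L]$. On a grid with $N<q$ we simply take $\hat v=1$.

#### 2.2.2 Estimation of functional principal components

Compute $\hat S$ and $\hat\Phi$ from $\hat v$ as in Section 2.1, and put
$$\hat\rho_k=\sqrt{\hat\Phi'}\,(e_k\circ\hat\Phi),\qquad\hat\lambda_k=\hat S^2/\vartheta_k^2,$$
the latter for $k\ge2$. The $\hat\rho_k$ form an orthonormal basis, and no eigenvalue problem has to be solved. These estimators are designed for large $k$. For small $k$ we use the eigenfunctions of an ordinary covariance estimator (Lemma 9).

#### 2.2.3 Overview of consistency results

The following results hold in both designs and in both the pinned and the free case. They are proved in Section 4.

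**Theorem 2 (Upper bound).** *Let $s>3$. For every $G$ satisfying (a) and (b), and all $I,N$,*
$$\mathbb E\sup_{k\ge1}\frac{\operatorname{dist}(\hat\rho_k,\rho_k)}{k^{-\beta}+k\delta}\lesssim1,\qquad\mathbb E\sup_{k\ge2}\frac{|\hat\lambda_k/\lambda_k-1|}{k^{-1-\beta}+\delta}\lesssim1 .$$

In the remaining statements, $L$ exceeds a constant $L_0(s)$. Define the minimax risk
$$R_k=\inf_{\tilde\rho}\sup_{G\in\mathcal G(s,L)}\mathbb E\operatorname{dist}(\tilde\rho,\rho_k),$$
where the infimum is taken over all estimators.

**Theorem 3 (Lower bounds).**

(i) *If $s>3$ and $k\ge C\delta^{-1/(1+\beta)}$, then $R_k\gtrsim\min(1,k\delta)$.*

(ii) *For all $s\ge2$ and all $k$,*
$$R_k\gtrsim\min\Big\{1,\ k^{3-s},\ \frac k{\sqrt I}+\frac{k^3}{N\sqrt I}\Big\}.$$
*Without the term containing $N$, this also holds when the complete noise-free curves are observed.*

**Corollary 4 (Minimax rates).** *For $s>3$ and $k\ge C\delta^{-1/(1+\beta)}$, we have $R_k\asymp\min(1,k\delta)$. For $3<s\le4$,*
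$$R_k\asymp\min(1,\ k^{3-s}+k\delta)\qquad\text{for all }k\ge\min\{I^{1/(2s-4)},(IN^2)^{1/(2s)}\}.$$

We call the first $K=K(I)$ components *estimable* if there are estimators $\tilde\rho_k$ with
$$\sup_{G\in\mathcal G(s,L)}\mathbb E\max_{k\le K}\operatorname{dist}(\tilde\rho_k,\rho_k)\to0\qquad(I\to\infty).$$
The number $N$ may depend on $I$. In the grid design we assume $N\to\infty$.

**Theorem 5 (Number of estimable components).**

(i) *For $s>3$, the first $K$ components are estimable if and only if $K\delta\to0$.*

(ii) *For $2\le s\le3$, they are estimable only if $K=o(\min\{I^{1/2},(IN^2)^{1/6}\})$.*

(iii) *Suppose that complete noise-free curves are observed. For $s>3$, there are estimators with*
$$\mathbb E\sup_{k\ge1}\operatorname{dist}(\tilde\rho_k,\rho_k)\lesssim I^{-\beta/(6+2\beta)}$$
*uniformly over the class. For $2\le s\le3$, the first $K$ components are estimable only if $K=o(I^{1/2})$.*

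### 2.3 Example: Smoothness four

For $s=4$, Theorem 5 gives the following ranges.

| Observation scheme | Estimable components |
|---|---|
| Two random points per curve | $K=o(I^{1/3})$ |
| $N$ random points per curve | $K=o(\min\{(IN^2)^{1/3},I^{1/2}N^{1/4}\})$ |
| Grid with $N\to\infty$ and $I\ge N^7$ | $K=o(N^3)$ |
| Complete noise-free curves | all |

In the second row, the limit exceeds $\sqrt I$ by an unbounded factor once $N/I^{1/4}\to\infty$. In the third row it far exceeds $N$, the number of eigenvectors of the covariance matrix on the grid.

With two random points per curve, Corollary 4 gives
$$R_k\asymp\min(1,\ k^{-1}+kI^{-1/3})\qquad\text{for }k\ge I^{1/8}.$$
The risk is of order $I^{-1/8}$ at $k\asymp I^{1/8}$, and of the smaller order $I^{-1/6}$ at $k\asymp I^{1/6}$. So a later component can be strictly easier to estimate than an earlier one.

## 3 Spatial Principal Components

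Let $X$ be a centred Gaussian field on $[0,1]^d$ with separable covariance
$$\prod_{p=1}^dG^{(p)}(t_p,u_p),\qquad G^{(p)}\in\mathcal G(s,L).$$
The spatial Wiener process is an example. The products $\rho_{\mathbf k}=\rho^{(1)}_{k_1}\otimes\dots\otimes\rho^{(d)}_{k_d}$ form an eigenbasis. Their eigenvalues may coincide, with unbounded multiplicity. The products themselves remain identifiable up to sign, because the covariance determines its factors up to scale.

We observe $I$ independent fields with noise as before. The points are either $N$ independent uniform points in the cube for each field, or the product grid with $N$ points per axis. Let $\delta$ be as in (2.19).

**Theorem 6 (Spatial components).** *Let $s>3$ and $I\to\infty$. If $K\delta\to0$, there are estimators such that, uniformly over these separable covariances,*
$$\mathbb E\max_{\mathbf k\in\{1,\dots,K\}^d}\operatorname{dist}(\tilde\rho_{\mathbf k},\rho_{\mathbf k})\to0 .$$
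*In the random design with bounded $N$ and $L\ge L_0(s)$, the condition $K\delta\to0$ is also necessary.*

No gaps between the spatial eigenvalues are required. For $d=3$ and $s>4$, two measurements per field suffice to estimate more components than there are fields.

## 4 Consistency Results

### 4.1 Lemmata

The upper bounds use only the following property of the measurements on one curve. Conditionally on a $\sigma$-field $\mathcal F$ for which $X$ is measurable, $\nu_1$ and $\nu_2$ are independent, and
$$\nu_j=X\pi_j+\zeta_j,\qquad\mathbb E[\zeta_j(f)\mid\mathcal F]=0,\qquad\mathbb E[\zeta_j(f)^2\mid\mathcal F]\le\frac3N\int f^2W\,d\pi_j . \tag{4.1}$$
Here $W\ge X^2$ is $\mathcal F$-measurable and $\sup_t\mathbb EW(t)^2\lesssim1$. In Section 2.2 this holds with $\mathcal F=\sigma(X)$ and $W=X^2+\sigma^2$.

Let $\mathcal P$ be the space of symmetric functions that agree on $\triangle$ with a polynomial of degree at most $r$.

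**Lemma 7 (Lemma for the kernels).** *There is $q=q(s)$ with the following property. Let $B$ be a cell of length $h$, where $Nh\ge q$ in the grid design. Then there are kernels $\kappa_t$ on $B\times B$, polynomial in $t\in B$, such that:*

(a) $|\kappa_t|\lesssim h^{-3}$;

(b) $\int_B\kappa_t(x,y)\,\pi_1(dx)=\int_B\kappa_t(x,y)\,\pi_2(dy)=0$;

(c) $\iint\kappa_t\,p\,d\pi_1d\pi_2=(\partial_1-\partial_2)p(t,t)$ *for all $p\in\mathcal P$.*

*Proof.* Rescale $B$ to the unit interval, and normalize the restrictions of $\pi_1,\pi_2$ to probability measures. For $p\in\mathcal P$, let $p^\circ$ be obtained by centring $p$ in both variables with respect to these measures. The form
$$[p,p']=\iint p^\circ p'^\circ$$
vanishes on the subspace $\mathcal P_0$ of functions $f(x)+f(y)$, where $f$ is a polynomial of degree at most $r$.

For Lebesgue measure, $p^\circ=0$ forces $p\in\mathcal P_0$. So the form is positive definite on the finite-dimensional space $\mathcal P/\mathcal P_0$. The grid measures converge to Lebesgue measure as $Nh\to\infty$, uniformly in the cell. Hence the form is uniformly positive definite for $Nh\ge q$.

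The functional $p\mapsto(\partial_1-\partial_2)p(t,t)$ vanishes on $\mathcal P_0$. It therefore equals $[p_t,p]=\iint p_t^\circ p$ for some uniformly bounded $p_t\in\mathcal P$, which can be chosen polynomial in $t$. Scale $p_t^\circ$ back to $B$ and divide by $h\pi_1(B)\pi_2(B)\asymp h^3$. ∎

**Lemma 8 (Lemma for phase estimation).** *Let $s>3$ and let $G$ satisfy (a) and (b) of Definition 1. Then*
$$\mathbb E\|\hat v-v\|^2+\mathbb E|\hat S-S|+\mathbb E\|\hat\Phi-\Phi\|\lesssim\delta .$$

*Proof.* On a grid with $N<q$ we have $\delta\gtrsim1$, and there is nothing to prove. We exclude this case.

*Part A: Bias.* For a cell $B$ with left end $t_B$, let $p\in\mathcal P$ be the Taylor polynomial of $G|_\triangle$ at $(t_B,t_B)$. Then $|G-p|\lesssim h^s$ on $B\times B$, and the first derivatives differ by $O(h^{s-1})$. Since $\mathbb E\tilde v(t)=\iint\kappa_tG\,d\pi_1d\pi_2$, Lemma 7 gives
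$$\sup_t|\mathbb E\tilde v(t)-v(t)|\lesssim h^{s-1}\lesssim\delta. \tag{4.2}$$

*Part B: Variance.* We show that, for every $f\in L^2$,
$$\operatorname{Var}\langle\tilde v,f\rangle\lesssim\delta^2\|f\|^2. \tag{4.3}$$
The kernel $\kappa=\int f(t)\kappa_t\,dt$ is supported on the squares $B\times B$. On each of them it is centred in both variables and satisfies
$$|\kappa|\lesssim h^{-5/2}\|f\|_B,$$
where $\|f\|_B$ is the norm in $L^2(B)$. By (4.1), the contribution of one curve splits into four terms.

The first term is $\iint\kappa(x,y)X(x)X(y)\,d\pi_1d\pi_2$. Its variance is twice the quadratic form of the kernel $G\otimes G$ at the symmetrization of the measure $\kappa\,d\pi_1d\pi_2$. By (2.2), it suffices to bound this variance for $G=G_0$. The centring allows us to replace $X$ by $X-X(t_B)$ on each cell, so different cells contribute independently. The variance is therefore at most a constant times
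$$\sum_B\big(h^{-5/2}\|f\|_B\cdot h^2\cdot h\big)^2=h\|f\|^2 .$$

The second term is $\zeta_1(U)$, where for $x\in B$
$$U(x)=\int_B\kappa(x,y)\big(X(y)-X(t_B)\big)\,\pi_2(dy).$$
This variable is Gaussian with standard deviation $O(h^{-1}\|f\|_B)$. By (4.1) and the Cauchy–Schwarz inequality,
$$\mathbb E\zeta_1(U)^2\lesssim\frac1N\sum_Bh\cdot h^{-2}\|f\|_B^2=\frac{\|f\|^2}{Nh}.$$
The third term, with $\zeta_2$, is bounded in the same way.

The fourth term is $\iint\kappa\,d\zeta_1d\zeta_2$. Applying (4.1) twice bounds its second moment by a constant times
$$N^{-2}\iint\kappa^2\,d\pi_1d\pi_2\lesssim\frac{\|f\|^2}{N^2h^3}.$$
The bound for the middle terms is the geometric mean of the other two. Averaging over the curves, we obtain
$$\operatorname{Var}\langle\tilde v,f\rangle\lesssim\Big(\frac hI+\frac1{IN^2h^3}\Big)\|f\|^2 .$$
Since $h_0\le h\lesssim N^{-1/2}$, this proves (4.3).

*Part C: Linearization.* Put $E=\Pi\tilde v-v$. The projection $\Pi$ is bounded in the supremum norm, and $\sup|\Pi v-v|\lesssim\bar h^{s-1}\lesssim\delta$. Thus (4.2) gives $\sup|\mathbb EE|\lesssim\delta$.

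The range of $\Pi$ has dimension $O(1/\bar h)$. Summing (4.3) over an orthonormal basis of this range yields
$$\mathbb E\|E\|^2\lesssim\delta^2/\bar h+\delta^2\lesssim\delta .$$
Truncation can only reduce the error, so the first claim follows.

Next we have, pointwise,
$$\Big|\sqrt{\hat v}-\sqrt v-\frac E{2\sqrt v}\Big|\lesssim E^2 .$$
For $|E|\le1/(2L)$, no truncation occurs and this is Taylor's formula. Otherwise the left side is $O(1+|E|)=O(E^2)$. Integrating gives
$$\Big|\int_0^t(\sqrt{\hat v}-\sqrt v)\Big|\lesssim|\langle E,f_t\rangle|+\|E\|^2,\qquad f_t=\frac{\mathbf 1_{[0,t]}}{2\sqrt v}.$$
The bias bound and (4.3), applied to $\Pi f_t$, give $\mathbb E\langle E,f_t\rangle^2\lesssim\delta^2$ for each $t$. Taking $t=1$ proves the claim for $\hat S$. Taking the $L^2$ norm in $t$ proves the claim for $\hat\Phi$, since $S$ and $\hat S$ are bounded away from zero. ∎

For the low components, put $M=\lfloor I^{1/4}\rfloor$ in the random design. In the grid design, put $M=\max(1,\lfloor\min(I^{1/4},N/4)\rfloor)$.

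**Lemma 9 (Lemma for low components).** *There are estimators $\bar\rho_k$ such that, for $G\in\mathcal G(s,L)$,*
$$\mathbb E\sup_kk^{-3}\operatorname{dist}(\bar\rho_k,\rho_k)\lesssim1/M .$$

*Proof.* Use cells of length $1/M$, and estimate $G$ on $B\times B'$ by
$$\frac1I\sum_i\frac{\nu_1^i(B)\,\nu_2^i(B')}{\pi_1(B)\pi_2(B')}.$$
The bias is $O(1/M)$, because $G$ is Lipschitz continuous. By (4.1), the variance is $O(M^2/I)=O(M^{-2})$.

Let $\bar G$ be the positive part of the symmetrized estimator. These two operations do not increase the $L^2$ error, so $\mathbb E\|\bar G-G\|\lesssim1/M$. The eigenfunctions $\bar\rho_k$ of $\bar G$ satisfy the standard bound (Bosq [2000, Lemma 4.3])
$$\operatorname{dist}(\bar\rho_k,\rho_k)\le\frac{2\sqrt2\,\|\bar G-G\|}{\min_{l\ne k}|\lambda_l-\lambda_k|}. \tag{4.4}$$
Now use condition (c). ∎

For the lower bounds we need the eigenpairs $(\lambda_k^0,\rho_k^0)$ of $G_0$. In the pinned case these are $(\vartheta_k^{-2},e_k)$. In the free case $\lambda_k^0=\omega^{-2}$ and $\rho_k^0\propto\cos\omega(1-t)$, where $\omega\in((k-1)\pi,(k-\frac12)\pi)$ solves $\omega\tan\omega=1$. In both cases
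$$\lambda_k^0\asymp k^{-2},\qquad\lambda_k^0-\lambda_{k+1}^0\asymp k^{-3},$$
and $\rho_k^0$ is a uniformly bounded sinusoid of frequency $O(k)$.

**Lemma 10 (Lemma for the divergence).** *Let $G=G_0+\Delta$, where $-\eta G_0\preceq\Delta\preceq\eta G_0$ and $\eta\le1/2$. Let $\mathrm{KL}$ be the Kullback–Leibler divergence of the law of the data under $G$ from its law under $G_0$. Then:*

(a) $\mathrm{KL}\lesssim I\,\mathbb E\sum_{n,n'}\Delta(t^1_n,t^1_{n'})^2$;

(b) $\mathrm{KL}\lesssim I\eta^2\sqrt N$;

(c) *if $\Delta=\sum\Delta_{kl}\rho_k^0\otimes\rho_l^0$ is a finite sum, then $\mathrm{KL}\le I\sum\Delta_{kl}^2/(\lambda_k^0\lambda_l^0)$, even for complete curves.*

*Proof.* Condition on the points of one curve. Let $\Gamma$ and $\Delta_N$ be the matrices of $G_0$ and $\Delta$ at these points. Put
$$\Sigma=\Gamma+\sigma^2\mathrm{Id},\qquad E=\Sigma^{-1/2}\Delta_N\Sigma^{-1/2}.$$
The eigenvalues $x$ of $E$ lie in $[-\frac12,\frac12]$. The divergence for this curve is therefore
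$$\tfrac12\sum\big(x-\log(1+x)\big)\le\tfrac12\|E\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. Since $\Sigma\succeq\sigma^2\mathrm{Id}$, (a) follows.

For (b), let $P=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\preceq\mathrm{Id}$. Then $E=\eta P^{1/2}RP^{1/2}$ for a contraction $R$, so $\|E\|_F^2\le\eta^2\operatorname{tr}P$. Cutting the expansion of $G_0$ after $l$ terms splits $\Gamma$ into a positive matrix of rank at most $l$ and a positive remainder with trace $O(N/l)$. Hence
$$\operatorname{tr}P\le l+CN/l .$$
Choose $l=\lceil\sqrt N\rceil$.

For (c), apply the same Gaussian formula to the finitely many scores involved. The other scores are independent of these and have the same law under both hypotheses. Passing from complete curves to the measurements cannot increase the divergence. ∎

### 4.2 Upper bounds

*Proof of Theorem 2.* We have $|e_k|\le\sqrt2$ and $|e_k'|\lesssim k$, and both $\Phi'$ and $\hat\Phi'$ are bounded above and below. Hence
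$$\|\hat\rho_k-w_k\|\lesssim\|\hat v-v\|+k\|\hat\Phi-\Phi\| .$$
Moreover, $k^{-\beta}+k\delta\ge k^{-1}+k\delta\ge2\sqrt\delta$. With Theorem 1, this gives
$$\sup_k\frac{\operatorname{dist}(\hat\rho_k,\rho_k)}{k^{-\beta}+k\delta}\lesssim1+\frac{\|\hat v-v\|}{\sqrt\delta}+\frac{\|\hat\Phi-\Phi\|}\delta .$$
The right side has bounded expectation by Lemma 8.

For the eigenvalues, Theorem 1 gives
$$\hat\lambda_k/\lambda_k=(\hat S/S)^2\big(1+O(k^{-1-\beta})\big)\qquad(k\ge2),$$
and Lemma 8 applies again. ∎

### 4.3 Lower bounds

We use Le Cam's two-point bound (Tsybakov [2009, Theorem 2.2]). If two members of the class satisfy $\mathrm{KL}\le1$, then $R_k$ is at least a universal constant times the distance between their $k$th eigenfunctions. One member will always be $G_0$.

*Proof of Theorem 3.*

*Part A: Changing the phase.* We prove (i). Fix a smooth function $g\ne0$ with support in $[\frac14,\frac34]$ and $\int g=0$. Put
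$$\tau=c_0\min(\delta/3,1/k),$$
where $c_0$ is a small constant. We construct $G=G_0+\Delta$ with local variance $1+\tau g$. The construction depends on which term of (2.19) is largest.

If the term $I^{-1/2}N^{-1/4}$ is largest, take
$$\Delta(t,u)=\tau\int_0^{\min(t,u)}g .$$
The operator $A$ in (2.1) changes by $O(\tau)$ in norm, and the Hölder norm of $\Delta$ on $\triangle$ is $O(\tau)$. By Lemma 10(b), $\mathrm{KL}\lesssim I\tau^2\sqrt N\lesssim c_0^2$.

Otherwise, let $b=(IN^2)^{-1/(2s+1)}$ in the random design, and let $b$ be the maximum of this number and $1/N$ in the grid design. Then $\tau\le c_0b^{s-1}$. Choose a smooth even function $\chi$ with $\chi(0)=1$ and support in $(-\frac14,\frac14)$, and put
$$\Delta(t,u)=-\frac\tau2\,g\Big(\frac{t+u}2\Big)\,|t-u|\,\chi\Big(\frac{t-u}b\Big). \tag{4.5}$$
This kernel vanishes near the boundary of the square, and it adds $\tau g$ to the local variance. Its Hölder norm on $\triangle$ is $O(\tau b^{1-s})=O(c_0)$. Off the diagonal, its mixed derivative is $O(\tau/b)$ and is supported in $|t-u|\le b$. By Schur's test, $A$ again changes by $O(\tau)$.

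Furthermore, $|\Delta|\lesssim\tau b$, and $\Delta$ vanishes unless $0<|t-u|<b/4$. Lemma 10(a) gives
$$\mathrm{KL}\lesssim IN^2\tau^2b^3 .$$
This is $O(c_0^2)$ when $b=(IN^2)^{-1/(2s+1)}$. When $b=1/N$ on the grid, $\Delta$ vanishes at all pairs of grid points, and $\mathrm{KL}=0$.

In both constructions, $G$ satisfies (a) and (b) of Definition 1 with a constant depending only on $s$. Theorem 1 gives the required gaps for all indices beyond a fixed one. The finitely many remaining gaps persist for small $c_0$, because each eigenvalue changes by a factor $1+O(\tau)$. Hence $G\in\mathcal G(s,L)$ for $L\ge L_0(s)$.

It remains to separate the eigenfunctions. Put $\gamma(t)=\frac12\int_0^tg$. The phase of $G_0$ is the identity, while the phase of $G$ satisfies
$$\Phi(t)=t+\tau\gamma(t)+O(\tau^2),\qquad\Phi'=1+O(\tau).$$
Therefore
$$w_k-e_k=\tau\gamma e_k'+O(\tau+k^2\tau^2).$$
For large $k$ we have $\|\gamma e_k'\|\asymp k$. Since $k\tau\le c_0$, we obtain $\operatorname{dist}(w_k,e_k)\asymp k\tau$ for small $c_0$ and large $k$. Applying Theorem 1 to both covariances gives
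$$\operatorname{dist}(\rho_k,\rho_k^0)\ge c\min(1,k\delta)-C'k^{-\beta}.$$
If $k\ge C\delta^{-1/(1+\beta)}$ with $C$ large, the last term is at most half of the first. This proves (i).

*Part B: Rotating two neighbours.* We prove (ii). Rotate $\rho_k^0$ and $\rho_{k+1}^0$ in their plane by the angle
$$\theta=c_0\min\Big\{1,\ k^{3-s},\ \max\Big(\frac k{\sqrt I},\frac{k^3}{N\sqrt I}\Big)\Big\},$$
and keep all eigenvalues. Condition (c) is preserved, and the $k$th eigenfunction moves by a distance of order $\theta$.

The change $\Delta$ is a combination of the four products $\rho_j^0\otimes\rho_l^0$ with $j,l\in\{k,k+1\}$. Its coefficients are
$$O\big(\theta(\lambda_k^0-\lambda_{k+1}^0)\big)=O(\theta k^{-3}).$$
Its Hölder norm is thus $O(\theta k^{s-3})=O(c_0)$, and $\pm\Delta\preceq C(\theta/k)G_0$. So the new covariance belongs to the class. Parts (a) and (c) of Lemma 10 give
$$\mathrm{KL}\lesssim I\theta^2\min(N^2k^{-6},k^{-2})\lesssim c_0^2 .$$
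For complete curves, omit the term containing $N$ and use only part (c). ∎

### 4.4 Number of components

*Proof of Corollary 4.* If $k\ge C\delta^{-1/(1+\beta)}$, then $k^{-\beta}\lesssim k\delta$, and Theorems 2 and 3(i) match.

Now let $3<s\le4$, so that $\beta=s-3$. In the stated range of $k$, Theorem 3(ii) gives $R_k\gtrsim k^{3-s}$. This term dominates $k\delta$, up to a constant, whenever Theorem 3(i) does not apply. Theorem 2 provides the matching upper bound. ∎

*Proof of Theorem 5.* For (i), use $\tilde\rho_k=\bar\rho_k$ when $k\le M^{1/4}$, and $\tilde\rho_k=\hat\rho_k$ otherwise. Lemma 9 and Theorem 2 give
$$\mathbb E\max_{k\le K}\operatorname{dist}(\tilde\rho_k,\rho_k)\lesssim M^{-\beta/4}+K\delta . \tag{4.6}$$
Since $M\to\infty$, the condition $K\delta\to0$ is sufficient.

Conversely, suppose that $K\delta$ stays bounded away from zero along a subsequence. As $\delta\to0$, we eventually have $K\ge C\delta^{-1/(1+\beta)}$ along it. Theorem 3(i) then shows that $R_K$ does not tend to zero.

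Part (ii) and the last statement of (iii) follow from Theorem 3(ii) with $k=K$, since $K^{3-s}\ge1$.

For the first statement of (iii), we use the theorem of Baxter [1956]. It applies to centred Gaussian processes whose covariance is continuous and has bounded second derivatives off the diagonal. It states that the dyadic quadratic variation over $[0,t]$ converges almost surely to $\int_0^tv$. One complete curve therefore determines all the $w_k$.

We take $\tilde\rho_k=w_k$ for $k>I^{1/(6+2\beta)}$. For smaller $k$ we take the eigenfunctions of the empirical covariance, whose expected $L^2$ error is $O(I^{-1/2})$. Theorem 1 and (4.4) give the stated rate. ∎

*Proof of Theorem 6.* Fix a coordinate $p$. Let $X^{(p)}$ be the average of the field over the other coordinates, with respect to Lebesgue measure or the grid, respectively. This is a Gaussian process with covariance $c_pG^{(p)}$, where $c_p\asymp1$ by conditions (a) and (b). This covariance belongs to $\mathcal G(s,L')$ for some $L'=L'(L,d)$, and it has the same eigenfunctions as $G^{(p)}$.

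In the random design, we discard all coordinates of the measurement points except the $p$th. In the grid design, we average the measurements over the other coordinates. In both cases (4.1) holds for $X^{(p)}$. Here $\mathcal F$ is generated by the field, and $W$ is $\sigma^2$ plus the average of $X^2$ over the other coordinates.

So (4.6) applies to each factor. Since $K\delta\to0$ forces $M\to\infty$, all factors are estimated consistently. For unit vectors, the distance between two tensor products is at most the sum of the distances between the factors. This proves sufficiency.

For necessity, note that $\delta\asymp(IN^2)^{-(s-1)/(2s+1)}$ when $N$ is bounded. Perturb the first factor by (4.5), with $k=K$ and $\tau=c_0\min(b^{s-1},1/K)$, and let all other factors be $G_0$. These factors are bounded, so the proof of Lemma 10(a) again gives $\mathrm{KL}\lesssim c_0^2$. The two eigenfunctions with index $(K,1,\dots,1)$ have the same distance as their first factors. The argument of Part A now applies. ∎

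## 5 Summary and Discussion

For Wiener-type covariances with $s>3$, the number of estimable components has exact order $1/\delta$. The quantity $\delta$ is the accuracy with which the phase can be estimated. An error of this size shifts the $k$th component by about $k\delta$ oscillations, and both the estimator and the lower bound reflect this.

The threshold $s=3$ comes from the eigenvalue gaps. A perturbation of frequency $k$ may have amplitude $k^{-s}$, while neighbouring eigenvalues are $k^{-3}$ apart. For $s\le3$, such a perturbation can mix neighbouring components by a fixed angle at every index. For $s>3$, the angle tends to zero.

The results have several limits:

- For $s\le3$ we prove only an impossibility bound.
- The exact risk of a single component is determined only in the ranges of Corollary 4.
- The estimators use $s$, $L$, the design distribution and the boundary type.
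- The processes are centred and Gaussian, with eigenvalues of order $k^{-2}$ in one dimension, and the spatial theorem requires separability.

It remains open whether a similar jump occurs for other orders of singularity on the diagonal, as in the Matérn family.
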